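# Length Scale Balancing, One Round at a Time: A Short Proof of the LB-GP-UCB Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation needs a kernel length scale, and the right value is rarely known. Ziomek, Adachi and Osborne (2024) proposed LB-GP-UCB, which shares its queries among a growing set of length scales, and bounded its regret within a logarithmic factor of an oracle's bound. Their proof uses the general machinery of regret balancing. We give a direct proof that examines one round per length scale. It needs no balancing invariant, treats well-specified and misspecified length scales alike, and removes a logarithmic factor from the cost of misspecification. We also examine their standing assumption that the suspected regret bounds have bounded increments. For the RBF kernel it can be dropped. For Matérn kernels it can be dropped after a small change to those bounds, and a counterexample shows that some change is needed.

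## 1 Introduction

Bayesian optimisation (BO) searches for the maximum of an unknown function using a Gaussian process (GP) model. A model whose length scale is too long may overlook the maximum, while one whose length scale is too short wastes queries. A-GP-UCB [2] shrinks an initial length scale $\theta_0$ by a growing factor $g(t)$, and pays a power of $g(T)$ in its regret bound. LB-GP-UCB [1] keeps a geometric grid of length scales, balances their suspected regrets and discards those that perform badly. The main result of [1], its Theorem 4.1, states that with probability at least $1-\delta$,

$$
R_T=\mathcal O\left((t_0+\iota)B^\star+\Big(R^{\theta^\star}(T)+\sqrt{T\xi_T}\Big)\Big(\Big(\frac{\theta_0}{\theta^\star}\Big)^d d\ln\frac{\theta_0}{\theta^\star}+\iota\Big)\right).\tag{1}
$$

Here $R^{\theta^\star}(T)$ is the oracle's bound and $\iota=d\ln g(T)$. The other symbols are defined below.

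The proof in [1] follows Pacchiano et al. [3]. It shows that the suspected bounds stay balanced at all times, splits the candidates into two classes, derives a general bound in terms of ratios of play counts, and then estimates those ratios.

We look only at a round in which a candidate is *both played and retained*. Because it was retained, its confidence interval reaches that of a fixed reference candidate. Because it was played, the selection rule controls the lengths of both intervals. These two facts bound all the regret it has incurred so far, and a geometric series completes the proof. Our contributions are as follows.

- We prove (1) by this argument, without the factor $d\ln(\theta_0/\theta^\star)$. We import only standard facts about a single GP model, and no result on model selection.
- We remove the bounded-increment assumption of [1] for the RBF kernel. After adjusting the suspected bounds, we remove it for Matérn kernels too.
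- We show that (1) can fail for Matérn kernels with neither the assumption nor the adjustment. The proof of the bound does not use this example.

## 2 Problem Statement and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and let $T\ge2$. In round $t$ we choose $x_t\in\mathcal X$ and observe $y_t=f(x_t)+\epsilon_t$, where $\epsilon_t$ is $\sigma_N$-sub-Gaussian given the past. Write $f^\star=\max f$, $r_t=f^\star-f(x_t)$ and $R_T=\sum_{t\le T}r_t$.

Let $k^\theta$ be the RBF or $\nu$-Matérn kernel with length scale $\theta$ and $k^\theta(x,x)=1$, and let $\|\cdot\|_{k^\theta}$ be its RKHS norm. After $t$ observations, $K_t^\theta$ is the kernel matrix, and $\mu_t^\theta,\sigma_t^\theta$ are the GP posterior mean and standard deviation with regulariser $\lambda>0$.

**Theorem 2.1** ([4, Theorem 3.11]; see also [5, Theorem 2]). *If $\|f\|_{k^\theta}\le B$, then with probability at least $1-\delta$, for all $t$ and $x$,*

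$$
|f(x)-\mu_t^\theta(x)|\le\Big(B+\sigma_N\lambda^{-1/2}\sqrt{\ln\det(I+K_t^\theta/\lambda)+2\ln(1/\delta)}\Big)\sigma_t^\theta(x).
$$

As in [1], put $\gamma_n^\theta=\theta^{-d}h(n)$, where

$$
h(n)=(\ln n)^{d+1}\quad\text{(RBF)},\qquad h(n)=n^{\frac{d(d+1)}{2\nu+d(d+1)}}(\ln n)^{\frac{2\nu}{2\nu+d}}\quad\text{(Matérn)}.
$$

The information gain of $n$ points with kernel matrix $K$ is $\frac12\ln\det(I+K/\lambda)$. For $k^1$ on the unit cube and $n\ge2$, it is $\mathcal O(h(n))$, by [6, Theorem 5] and [7] respectively. Appendix A rescales this bound.

**Proposition 2.2.** *There is a constant $c$ such that, for all $\theta\le\theta_0$, any $n$ points of $\mathcal X$ have information gain at most $\mathcal I_n^\theta:=c\,\gamma^\theta_{\max(n,2)}$ under $k^\theta$.*

Taking $n=1$ gives $c\gamma_2^\theta\ge\frac12\ln(1+1/\lambda)$, so $\gamma_n^\theta$ is bounded away from zero for $n\ge2$. Constants in our upper bounds depend only on $c,d,\lambda,\sigma_N$ and $\delta$.

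We are given $\theta_0$ and $N^\star$, and set $B^\theta=(\theta_0/\theta)^{d/2}N^\star$. We assume $\|f\|_{k^{\theta^\star}}\le B^\star:=B^{\theta^\star}$ for an unknown $\theta^\star\le\theta_0$. In particular, $r_t\le2B^\star$. Bull [8, Lemma 4] shows that $\|f\|_{k^\theta}^2\le(\theta^\star/\theta)^d\|f\|^2_{k^{\theta^\star}}$ for $\theta\le\theta^\star$, so

$$
\|f\|_{k^\theta}\le B^\theta\qquad\text{for all }\theta\le\theta^\star.\tag{2}
$$

We use the GP-UCB regret scaling $R^\theta$ of [1], and a variant $\bar R^\theta$ that agrees with it at $n=T$:

$$
R^\theta(n)=\sqrt{n\gamma_n^\theta}\Big(B^\theta+\sqrt{\gamma_n^\theta}\Big),\qquad
\bar R^\theta(n)=\sqrt{n\gamma_n^\theta}\Big(B^\theta+\sqrt{\gamma_T^\theta}\Big).
$$

Section 2 of [1] makes the standing assumption that the bounds in use satisfy

$$
R^\theta(n+1)-R^\theta(n)\le2B^\theta\qquad(1\le n<T).\tag{3}
$$

## 3 Length Scale Balancing

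Candidate $i=0,1,2,\dots$ has length scale $q(i)=\theta_0e^{-i/d}$, and we abbreviate a superscript $q(i)$ to $i$. The algorithm takes suspected regret bounds $P^i(n)$ as an input. The choice in [1] is $P=R$, and we also allow $P=\bar R$. Since $\gamma_n^i=e^i\gamma_n^0$ and $B^i=e^{i/2}N^\star$, both choices factorise as

$$
P^i(n)=e^i\sqrt n\,p(n),\qquad p\text{ nondecreasing},\quad p(1)=0<p(2).\tag{4}
$$

Fix a nondecreasing, unbounded growth function $g\ge1$ and an offset $s\in\{0,1,2\}$. Put $\iota_t=\max\{4,d\ln g(t)\}$ and

$$
\xi_t=2\sigma_N^2\ln\frac{\iota_t\pi^2t^2}{3\delta},\qquad
\beta_t^i=B^i+\sigma_N\lambda^{-1/2}\sqrt{2\big(\mathcal I_{t-1}^i+1+\ln(2/\delta)\big)}.
$$

Let $S_t^i$ be the set of rounds up to $t$ in which $i$ was played, and let $n_t(i)=|S_t^i|$. Let $\bar y_t(i)$ and $\bar f_t(i)$ be the averages of $y_\tau$ and $f(x_\tau)$ over $S_t^i$. Define

$$
W_t(i)=2\sum_{\tau\in S_t^i}\beta_\tau^i\sigma_{\tau-1}^i(x_\tau),
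$$

$$
L_t(i)=\bar y_t(i)-\sqrt{\frac{\xi_t}{n_t(i)}},\qquad
U_t(i)=\bar y_t(i)+\sqrt{\frac{\xi_t}{n_t(i)}}+\frac{W_t(i)}{n_t(i)}.
$$

**Algorithm 1 (LB-GP-UCB [1]).** Initially only candidate $0$ is admitted and active. In each round $t$:

1. **Select** an active $i_t$ minimising $P^i(n_{t-1}(i)+1)$.
2. **Query** a maximiser $x_t$ of $\mu_{t-1}^{i_t}+\beta_t^{i_t}\sigma_{t-1}^{i_t}$, with the model fitted to all past data.
3. **Retain** the active candidates $i$ for which $U_t(i)\ge L_t(i')$ for every active $i'$.
4. **Admit** the smallest index $i$ not yet admitted, provided $i\le d\ln g(t)+s$.

By (4), a new candidate is played in its first active round, so step 3 is always defined. With $P=\bar R$, the factor involving $T$ is common to all candidates, so the horizon need not be known. The admission schedule is deterministic, and the number $M_t$ of candidates admitted before round $t$ is at most $\min\{t,\iota_t+3\}$.

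**Conventions.** The displays in [1] differ in a few places from its text and proofs. We resolve these differences as follows.

- The printed test subtracts the noise term in $U_t$, whereas the proofs add it. We follow the proofs.
- The printed admission inequality is reversed. The text describes $s=0$, while the stated $t_0$ corresponds to $s=2$. We cover both.
- Our $\xi_t$ has the form used in Appendix B of [1]. We put a floor in $\iota_t$ because $d\ln g(t)$ may vanish.
- In $\beta_t^i$ we keep the constants $c$ and $\lambda^{-1/2}$ needed to apply Theorem 2.1. Any valid confidence multiplier of order $B^i+\sqrt{\gamma_T^i}$ would serve.

## 4 Regret Bound and Proof

Write $g^{-1}(z)=\min\{t\ge1:g(t)\ge z\}$.

**Theorem 4.1.** *Run Algorithm 1 in any of the following settings:*

- *(a) either kernel, with $P=R$ and (3) holding for the admitted candidates, as in [1];*
- *(b) the RBF kernel, with $P=R$;*
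- *(c) either kernel, with $P=\bar R$.*

*Let $t_0=g^{-1}(e^{(1-s)/d}\theta_0/\theta^\star)$ and $\iota=\iota_T$. With probability at least $1-\delta$,*

$$
R_T=\mathcal O\left((t_0+\iota)B^\star+\Big(R^{\theta^\star}(T)+\sqrt{T\xi_T}\Big)\Big(\Big(\frac{\theta_0}{\theta^\star}\Big)^d+\iota\Big)\right).
$$

This implies (1), because $z\le z\ln z+1$ for $z=(\theta_0/\theta^\star)^d$.

Our reference candidate is $j=\lceil d\ln(\theta_0/\theta^\star)\rceil$, the first with $q(j)\le\theta^\star$. We need two routine estimates, neither of which involves balancing or elimination. The first is a union bound, proved in Appendix B. The second is the usual sum of posterior widths, proved in Appendix C.

**Lemma 4.2.** *With probability at least $1-\delta$, we have $L_t(i)\le\bar f_t(i)$ and $U_t(j)\ge f^\star$ for all $i$ and $t\le T$ for which these are defined.*

**Lemma 4.3.** *There is a constant $C$ such that, for all admitted $i$ and $t\le T$, with $n=n_t(i)$,*

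$$
W_t(i)\le C\sqrt{n/T}\,R^i(T),\tag{5}
$$

$$
W_t(i)\le C\max\{P^i(n),R^0(T)\}\qquad\text{if }n>\sqrt T.\tag{6}
$$

**Proof of Theorem 4.1.** Work on the event of Lemma 4.2. Once admitted, $j$ is always retained, since $U_t(j)\ge f^\star\ge L_t(i)$ for every active $i$. Put

$$
Q=CR^j(T)+2\sqrt{T\xi_T},\qquad
\ell_t(i)=U_t(i)-L_t(i)=\frac{W_t(i)}{n_t(i)}+2\sqrt{\frac{\xi_t}{n_t(i)}}.
$$

Consider a round $t$ in which $j$ is active and a candidate $i$ is both played and retained. Let $n=n_t(i)$ and $m=n_{t-1}(j)+1$, so that $m\le T$ and $m\le2n_t(j)$.

*Since $i$ was retained,* we have $U_t(i)\ge L_t(j)$, and therefore

$$
f^\star-\bar f_t(i)\le U_t(j)-L_t(i)\le\ell_t(i)+\ell_t(j).\tag{7}
$$

*Since $i$ was played,* we have

$$
P^i(n)\le P^j(m)\le R^j(T).\tag{8}
$$

If $n>m$, then $p(n)\ge p(m)$ and $p(n)>0$, so (4) and (8) give $\sqrt{n/m}\le e^{j-i}$. Hence $\sqrt{n/m}\le1+e^{j-i}$ in all cases. By (5),

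$$
n\,\ell_t(j)\le\frac{nQ}{\sqrt{T\,n_t(j)}}\le Q\sqrt{\frac{2n}{m}}\le\sqrt2\,Q\,(1+e^{j-i}).
$$

If $n>\sqrt T$, then (6) and (8) also give $n\,\ell_t(i)\le Q$, and we multiply (7) by $n$. Otherwise the $n$ plays cost at most $2B^\star\sqrt T$. Either way,

$$
\sum_{\tau\in S_t^i}r_\tau\le2B^\star\sqrt T+3Q(1+e^{j-i}).\tag{9}
$$

Apply (9) to each candidate at its last such round, if it has one. Any round not yet counted either eliminates the candidate played in it, or occurs before $j$ is active. There are at most $M_T$ rounds of the first kind. There are at most $t_0+M_T$ of the second, because from round $t_0$ onwards every round admits a candidate until $j$ is admitted. Since $\sum_{i\ge0}e^{-i}<2$,

$$
R_T\le2B^\star(t_0+2M_T)+M_T\big(2B^\star\sqrt T+3Q\big)+6Qe^j.
$$

Finally, $M_T\le2\iota$ and $B^\star\sqrt T=\mathcal O(R^{\theta^\star}(T))$. The definition of $j$ gives $e^j\le e(\theta_0/\theta^\star)^d$. As $R^\theta(T)$ is proportional to $\theta^{-d}$, it also gives $R^j(T)\le eR^{\theta^\star}(T)$. ∎

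**Comparison.** Reading the selection rule in a round where $i$ is played makes (8) immediate, so there is no invariant to maintain. Inequality (7) does not ask whether $i$ is well-specified, so only $j$ needs a GP confidence band. Keeping $e^{j-i}$ inside the sum saves the factor $d\ln(\theta_0/\theta^\star)$.

| Ingredient | Pacchiano et al. [3] | Ziomek et al. [1] | This proof |
|---|---|---|---|
| Balancing invariant, using bounded increments | needed | needed | not needed |
| Split into well-specified and misspecified candidates | needed | needed | not needed |
| Intermediate general regret bound | needed | needed | not needed |
| Ratio of play counts | separate analysis | two-case lemma | cancel $p$ in (8) |

**The increment assumption.** The three settings enter only through (6). That inequality also follows from the estimate $W_t(i)=\mathcal O(R^i(n_t(i)))$ invoked in Appendix B of [1], so our proof applies wherever that estimate holds. The estimate is not automatic, because $\beta_t^i$ grows with the round $t$, which can far exceed $n_t(i)$.

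Assumption (3) is presented in [1] as harmless. In fact it permits only boundedly many candidates (Appendix C), which makes settings (b) and (c) the more useful ones. For Matérn kernels with $P=R$, no proof can simply discard it, as we show in Appendix D.

**Proposition 4.4.** *There are a Matérn instance with $g(t)=\sqrt t$ and $P=R$, violating (3), and an $\eta>0$ such that $R_T>T^{0.55+\eta}$ for all large $T$, while the right side of (1) is $T^{0.55+o(1)}$.*

## 5 Related Work

The algorithm and the bound (1) are due to Ziomek, Adachi and Osborne [1], who build on Berkenkamp et al. [2]. Regret balancing was introduced by Abbasi-Yadkori et al. [9]. The closest argument to ours is that of Pacchiano et al. [3]. From it we take the survival of a well-specified learner and the comparison with that learner at a passed test. Examining a learner at its last play also occurs in data-driven balancing [10], and (7) is the familiar interval argument of successive elimination [11]. Our contribution is to apply both rules in the same round, to every candidate, and to combine them with the exact factorisation (4).

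Covering arguments for information gain appear in [12], and bump functions are a standard lower-bound device [8]. Proposition 4.4 is related in spirit to the result of Wang and Zhang [13] that polynomially large optimism makes GP-UCB suboptimal. Recent work on unknown hyperparameters analyses other algorithms, including elimination by prediction error for risk-averse objectives [14] and maximum likelihood in the Bayesian setting [15].

## 6 Conclusions

The regret bound of LB-GP-UCB follows from its selection and elimination rules, each read once per candidate. The argument sharpens the bound and shows which suspected bounds suit models that share their data. We treated one isotropic length scale with known $N^\star$ and noise level, as in the main theorem of [1], and did not treat its extension to unknown $N^\star$. Whether the remaining factor $\iota$ is necessary is a question we leave open.

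## A Proof of Proposition 2.2

Let $D$ be the diameter of $\mathcal X$. Cover $\mathcal X$ by at most $(\theta_0+D)^d\theta^{-d}$ cubes of side $\theta$, and group the points by cube. By Fischer's inequality, $\det(I+K/\lambda)$ is at most the product of the determinants of its diagonal blocks. After translation and rescaling, each block comes from $k^1$ at no more than $n$ points of the unit cube. Its log-determinant is therefore $\mathcal O(h(\max(n,2)))$. ∎

## B Proof of Lemma 4.2

Let $Z_{i,n}=\sum_{\tau\le T}\epsilon_\tau\mathbf 1\{i_\tau=i,\ n_{\tau-1}(i)<n\}$. The indicators are predictable and sum to at most $n$, so $\mathbb E e^{vZ_{i,n}}\le e^{v^2\sigma_N^2n/2}$ for all real $v$. Hence each of $\pm Z_{i,n}$ exceeds $\sqrt{n\xi}$ with probability at most $e^{-\xi/(2\sigma_N^2)}$.

Let $a_i$ be the first active round of $i$, which is deterministic. For each $i$ and each $t$ with $a_i\le t\le T$, set $n=t-a_i+1$ and require $Z_{i,n}\le\sqrt{n\xi_t}$. For $i=j$, also require $-Z_{j,n}\le\sqrt{n\xi_t}$. The probability that some requirement fails is at most

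$$
\frac{3\delta}{\pi^2}\sum_{t\le T}\frac{M_t+1}{\iota_tt^2}\le\frac{3\delta}{\pi^2}\Big(\frac12+\frac3{16}+2\sum_{t\ge3}\frac1{t^2}\Big)<\frac\delta2.
$$

The $n$th play of $i$ cannot precede round $a_i+n-1$, and $\xi_t$ is nondecreasing. The requirements therefore give $L_t(i)\le\bar f_t(i)$ and $\bar f_t(j)\le\bar y_t(j)+\sqrt{\xi_t/n_t(j)}$ throughout.

By (2), Theorem 2.1 and Proposition 2.2, with probability at least $1-\delta/2$ we have $|f-\mu_{\tau-1}^j|\le\beta_\tau^j\sigma_{\tau-1}^j$ for all $\tau$. Whenever $j$ is played, the choice of $x_\tau$ then gives

$$
f^\star\le\mu_{\tau-1}^j(x_\tau)+\beta_\tau^j\sigma_{\tau-1}^j(x_\tau)\le f(x_\tau)+2\beta_\tau^j\sigma_{\tau-1}^j(x_\tau).
$$

Averaging over $S_t^j$ yields $f^\star\le\bar f_t(j)+W_t(j)/n_t(j)\le U_t(j)$. ∎

## C Proof of Lemma 4.3

We use the standard calculation of [6]. For $\tau\in S_t^i$, let $v_\tau\in[0,1]$ be the posterior variance at $x_\tau$ given only the earlier plays of $i$. Discarding data increases variance, so $\sigma_{\tau-1}^i(x_\tau)^2\le v_\tau$. Concavity of the logarithm and the chain rule for determinants give

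$$
\ln(1+1/\lambda)\sum_{\tau\in S_t^i}v_\tau\le\sum_{\tau\in S_t^i}\ln(1+v_\tau/\lambda)\le2\mathcal I_n^i.
$$

Since $\beta_\tau^i=\mathcal O(B^i+\sqrt{\gamma_T^i})$, Cauchy–Schwarz yields

$$
W_t(i)=\mathcal O\Big(\sqrt{n\gamma^i_{\max(n,2)}}\Big(B^i+\sqrt{\gamma_T^i}\Big)\Big).
$$

This proves (5). It also gives $W_t(i)=\mathcal O(\bar R^i(n))$ for $n>\sqrt T$, which is (6) in setting (c).

In setting (b), $n>\sqrt T$ implies $h(T)\le2^{d+1}h(n)$, so $\bar R^i(n)\le2^{(d+1)/2}R^i(n)$.

In setting (a), condition (3) at $n=1$ gives $\gamma_2^i\le2$. Thus $e^i\le2/\gamma_2^0=\mathcal O(1)$, and (5) gives $W_t(i)=\mathcal O(e^iR^0(T))=\mathcal O(R^0(T))$. ∎

## D Proof of Proposition 4.4

Take $d=1$, $\nu=19$, $\theta_0=\lambda=\sigma_N=1$ and $\mathcal X=[0,1]\cup\{2\}$, with all $\epsilon_t=0$. Let $f=0$ on $[0,1]$ and $f(2)=1$, so that $R_T$ counts the queries in $[0,1]$.

As the restriction of a smooth compactly supported function, $f$ has finite norm. Set $\theta^\star=1$ and $N^\star=\|f\|_{k^1}$. Comparing spectral densities gives $\|f\|_{k^\theta}\ge\theta^\nu N^\star$ for $\theta\le1$, so for large $T$ this pair minimises the oracle's bound over $\theta\le\theta_0$. Without noise, every candidate satisfies $|f-\mu_t^i|\le B^i\sigma_t^i$. Hence $U_t(i)\ge f^\star\ge L_t(i')$ always, and no candidate is eliminated.

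Put $a=1/20$, $b=1/(2\nu+1)=1/39$ and $r=1/2+a=0.55$. Uniformly for $2\le n\le T+1$, we have $h(n)=n^aT^{o(1)}$ and $P^0(n)=n^rT^{o(1)}$. The right side of (1) is thus $T^{r+o(1)}$. For a small fixed $\eta>0$, let

$$
u=r(1-r-2\eta),\qquad i=\lfloor u\ln T\rfloor,\qquad\theta=q(i)=T^{-u+o(1)}.
$$

Suppose, for a contradiction, that $R_T\le m:=T^{r+\eta}$ for arbitrarily large $T$.

*Candidate $i$ queries the point $2$ in a late round.* Some candidate is played at least $T/M_T=T^{1-o(1)}$ times. At its last play $i$ is active, having been admitted by round $\mathcal O(\sqrt T)$. The selection rule gives $P^0(\lceil T/M_T\rceil)\le e^iP^0(n_T(i)+1)$, so

$$
n_T(i)\ge T^{1-u/r-o(1)}=T^{r+2\eta-o(1)}.
$$

Comparing $i$ with candidate $0$ in the selection rule shows that at most $T^{1-\eta-u/r+o(1)}=T^{r+\eta+o(1)}$ of these plays precede round $T^{1-\eta}$. At most $m$ of them lie in $[0,1]$. So $i$ queries the point $2$ in some round $t\ge T^{1-\eta}$.

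Write $\beta=\beta_t^i$ and $\sigma=\sigma_{t-1}^i$. The point $2$ has been queried at least $t-1-m$ times, so $\sigma^2(2)\le2/t$. Since $\beta^2\le T^{u+a+o(1)}$ and $u+a<1-\eta$, its acquisition value is at most $1+2\beta\sigma(2)=1+o(1)$.

*Another point has a larger acquisition value.* Split $[0,1]$ into $J=\lceil\theta^{-1}(m\theta)^b\rceil$ equal intervals. One of them has at most $m/J$ queries in its interior. Let $x$ be its midpoint. Rescale a fixed smooth bump to a function $0\le\phi\le1$ supported in that interior, with $\phi(x)=1$. As $J\theta\ge1$, the Fourier formula for the Matérn norm gives

$$
\|\phi\|_{k^\theta}^2=\mathcal O\Big(\theta^{-1}\int|\hat\phi(\omega)|^2(1+\theta^2\omega^2)^{\nu+1/2}\,d\omega\Big)=\mathcal O\big((J\theta)^{2\nu}\big).
$$

Write $k_x=k^\theta(x,\cdot)$ and $V=I+\sum_{\tau<t}k_{x_\tau}\otimes k_{x_\tau}$, so that $\sigma^2(x)=\langle k_x,V^{-1}k_x\rangle$. By Cauchy–Schwarz and $2\nu b=1-b$,

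$$
1=\phi(x)^2\le\sigma^2(x)\Big(\|\phi\|_{k^\theta}^2+\sum_{\tau<t}\phi(x_\tau)^2\Big)\le\sigma^2(x)\,\mathcal O\big((m\theta)^{1-b}\big).
$$

The acquisition value at $x$ is therefore at least $(\beta-B^i)\sigma(x)\ge T^{\kappa/2-o(1)}$, where

$$
\kappa=u+a(1-\eta)-(1-b)(r+\eta-u).
$$

At $\eta=0$ we have $\kappa=br^2-2a^2=0.3025/39-0.005>0$. For small $\eta$ this acquisition value tends to infinity, contradicting the choice $x_t=2$. ∎

For candidates $0$ and $i$, the increments of $R^\theta$ exceed $2B^\theta$ only when $n\le T^{r/2}$. Capping the increments at $2B^\theta$ therefore leaves the play-count estimates, and the counterexample, unchanged.
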